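# A short proof of the existence of zero-error dissimilarity based classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

Duin and Pękalska showed that a neighbourhood rule makes no errors on two classes separated by a gap in a possibly non-metric dissimilarity. We prove this theorem directly, without their four lemmas and without continuity. Only the gap and the vanishing of self-dissimilarities are used. We also give short, complete proofs of their two sketched results: finitely many prototypes suffice, and the decision function can be continuous. These proofs use a closed parameter domain, and an example shows that this assumption cannot simply be omitted.

## 1 Introduction

Shapes, images and other objects are often easier to compare than to describe by features. The resulting dissimilarities may be asymmetric and may violate the triangle inequality. It is natural to ask which properties are really needed for classification without errors.

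Duin and Pękalska [1] answered this with a rule defined on neighbourhoods, a framework they also develop in [2]. The central theorem of [1], its theorem 4.1, says that the rule is correct on both classes. Its proof uses continuity to find, near each object, a different object of the same class. Two further theorems, with proof sketches, reduce the classifier to a continuous function of finitely many dissimilarities.

Related arguments occur in nearest neighbour theory. Gottlieb and Kontorovich [3] use a net at the scale of the margin to classify a finite semimetric sample without error. For quasi-metrics, Gottlieb and Ozeri [4] observe that covering one class is enough. Dasgupta and So [5] use a finite cover to bound the number of online mistakes for separated classes in a totally bounded metric space. In these settings a finite cover is supplied by the hypotheses. In [1] it has to be derived from the object parameters.

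We first prove the central theorem of [1], for the same rule and under fewer conditions. We then obtain the two finite results from one open cover. The numbers of our three theorems match those of [1]. The only outside result used is the Heine–Borel theorem: every open cover of a closed, bounded subset of $\mathbb{R}^n$ has a finite subcover.

## 2 Intuition

The rule assigns an object to a class when a small ball around the object meets that class and misses the other. The gap keeps the other class out of the ball. It remains to find a member of the right class inside it.

The centre of the ball is such a member. Nothing in the rule asks for a second one, so the continuity argument can be removed altogether. Continuity becomes useful only when the classes are replaced by finite sets of prototypes, since a prototype must then take over the role of the centre.

## 3 Conditions

Let $X$ be a set of objects, let $A,B\subseteq X$ be two nonempty classes, and let $D:X\times X\to[0,\infty)$. Fix $0<\varepsilon<\delta$. We assume the following throughout.

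**Condition 3.1** $D(x,x)=0$ for all $x\in X$.

**Condition 3.2** $D(a,b)>\delta$ and $D(b,a)>\delta$ for all $a\in A$ and $b\in B$.

These are one direction of condition 3.3 and one direction of condition 3.4 of [1]. Every problem admitted there is therefore admitted here.

## 4 The existence of a zero-error classifier

The neighbourhoods and the rule are those of [1].

**Definition 4.1** Put $\mathrm{NB}(x)=\{y\in X: D(x,y)<\varepsilon\}$. A neighbourhood of $x$ is any subset of $X$ containing $\mathrm{NB}(x)$.

**Theorem 4.1** Apply the following tests to $x$ in order, stopping at the first that succeeds.

1. If some neighbourhood of $x$ misses both $A$ and $B$, reject.
2. If some neighbourhood of $x$ misses $B$, output class_A.
3. If some neighbourhood of $x$ misses $A$, output class_B.
4. Otherwise, reject.

The output is class_A for every $x\in A$ and class_B for every $x\in B$.

Proof: Let $x\in A$. Every neighbourhood of $x$ contains $x$, since $D(x,x)=0$, so tests 1 and 3 fail. The neighbourhood $\mathrm{NB}(x)$ misses $B$, since $D(x,b)>\delta>\varepsilon$ for $b\in B$, so test 2 succeeds. For $x\in B$, symmetrically, tests 1 and 2 fail and test 3 succeeds. q.e.d.

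## 5 Remarks

The two facts checked in the proof are also necessary. As $\mathrm{NB}(x)$ is the smallest neighbourhood of $x$, the output is class_A exactly when $\mathrm{NB}(x)$ meets $A$ and misses $B$. Any proof has to establish both facts, and here each takes one application of one condition.

The second fact is what lemmas 4.2 and 4.3 of [1] record. The saving lies in the first, which [1] derives from its lemmas 3.1 and 4.1. These assert that each object has a *distinct* classmate within $\varepsilon$. That requires the informal assumption, made in section 2 of [1], that objects vary continuously within each class. It does not follow from the numbered conditions. For instance, take
$$X=\{0,2\},\quad A=\{0\},\quad B=\{2\},\quad D(x,y)=|x-y|,\quad \delta=1.$$
All those conditions hold and both lemmas fail. The proof above covers this case, and discrete objects such as strings and graphs in general.

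Like the theorem in [1], theorem 4.1 concerns objects in $A\cup B$ only. The same is true of the finite classifiers below and of those constructed in [1].

## 6 The decision function

For the finite results we add two conditions.

**Condition 6.1** The objects are generated by parameter vectors in a closed set $T\subseteq\mathbb{R}^n$. When either argument of $D$ is fixed, $D$ is continuous in the parameters of the other.

**Condition 6.2** Each class is generated by a bounded subset of $T$.

Closedness is not listed as a condition in [1], but step 2 of the sketch of its theorem 6.1 takes the dissimilarities to be continuous on all of $\mathbb{R}^n$. That is the case $T=\mathbb{R}^n$. The classes themselves need not be closed.

We denote objects by their parameter vectors and regard $A$ and $B$ as bounded subsets of $T$. It does no harm if several vectors generate the same object.

**Theorem 6.1** Under conditions 6.1 and 6.2 there are finite sets of prototypes $P_A\subseteq A$ and $P_B\subseteq B$ such that every $x\in A\cup B$ has a prototype $p$ of its own class with
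$$D(x,p)+D(p,x)<\varepsilon. \tag{1}$$
The rule of theorem 4.1 remains correct on all of $A\cup B$ when its tests use $P_A,P_B$ in place of $A,B$.

Proof: The sets
$$U_a=\{t\in T: D(t,a)+D(a,t)<\varepsilon\},\qquad a\in A,$$
are open in $T$. They cover the closure $\overline A\subseteq T$: if $a_k\in A$ and $a_k\to t$, then $D(t,a_k)+D(a_k,t)\to 2D(t,t)=0$. By Heine–Borel, finitely many of them cover $\overline A$. Let $P_A$ consist of their centres, and choose $P_B$ likewise. This gives (1).

Every neighbourhood of $x$ now contains a prototype of the class of $x$, while $\mathrm{NB}(x)$ contains none of the other class. The tests therefore have the same outcomes as in theorem 4.1. q.e.d.

**Theorem 6.2** With these prototypes,
$$f(x)=\delta-\min_{p\in P_A}D(p,x)$$
is a continuous function of finitely many dissimilarities that is positive on $A$ and negative on $B$. The same holds for the decision function of [1],
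$$F_s(x)=\sum_{p\in P_A}e^{-D(p,x)/s}-\sum_{p\in P_B}e^{-D(p,x)/s},$$
whenever $s>0$ and $s\log m\le\delta-\varepsilon$, where $m=\max(|P_A|,|P_B|)$.

Proof: Both formulas are continuous in the dissimilarities. The minimum in $f$ is below $\varepsilon$ on $A$ by (1), and above $\delta$ on $B$ by condition 3.2. For the same reasons, the sum in $F_s$ over the class of $x$ exceeds $e^{-\varepsilon/s}$, and the other sum is less than $me^{-\delta/s}\le e^{-\varepsilon/s}$. q.e.d.

The function $f$ is the one-class threshold rule used in [4]. The estimate for $F_s$ is the one indicated in [1].

It remains to see what happens if $T$ is not closed. This depends on how the gap condition of [1], which is printed as an equivalence, is read.

**The literal reading.** Suppose that $D(x,y)>\delta$ holds *only* for objects of opposite classes. Choose any $a\in A$ and $b\in B$. Then $D(a,x)\le\delta<D(b,x)$ on $A$, and $D(b,x)\le\delta<D(a,x)$ on $B$. So the sign of $D(b,x)-D(a,x)$ reproduces the decisions of theorem 4.1 on $A\cup B$. The sign of $F_s$ with $P_A=\{a\}$ and $P_B=\{b\}$ is the same, for every $s>0$. On this reading two prototypes give a continuous zero-error classifier, and conditions 6.1 and 6.2 are not needed.

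**The gap reading.** Suppose that only our condition 3.2 is meant, as section 2 of [1] suggests. Then bounded parameters alone do not suffice. Take
$$A=(0,1],\quad B=[-1,0),\quad X=T=A\cup B,\quad D(x,y)=\min\left(2,\left|\frac1x-\frac1y\right|\right).$$
This is a bounded, continuous metric, and it equals 2 between the classes, so we may take $\delta=1$. Given a finite nonempty $P\subseteq X$, put $t=1/(2+\max_{p\in P}|1/p|)$. Both $t\in A$ and $-t\in B$ have dissimilarity 2 to every member of $P$. No function of the dissimilarities to $P$ can classify both correctly.

## 7 Discussion

The classifier and the idea of covering the classes in parameter space are due to Duin and Pękalska, and compactness arguments of this kind are standard. The simplification of their central theorem is elementary: each object serves as its own witness of class membership. This removes continuity, the need for distinct nearby classmates, and the requirement that distinct objects have positive dissimilarity.

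For the finite results, the step missing from the sketch in [1] is that balls centred in a class cover its *closure*. Once this is checked, Heine–Borel applies directly. The argument needs no one-to-one parametrisation, joint continuity, symmetry or triangle inequality. Like [1], it gives no bound on the number of prototypes. Such bounds are obtained in [3, 4] under quantitative dimension assumptions.
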